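\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cZ}{\mathcal Z}

\title[Convergence of reciprocal learning]{An Elementary Convergence Proof for Reciprocal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Reciprocal learning alternates between fitting a model to a sample and adapting the sample to the model. Rodemann, Jansen and Schollmeyer showed that its non-greedy form converges at a linear rate if the sample adaption has Lipschitz constant $L<(1+\beta/\gamma)^{-1}$, where $\beta$ and $\gamma$ measure smoothness and strong convexity of the loss. We derive this result, with the same rate, from one three-line inequality and Banach's fixed-point theorem. The inequality comes from moving two fitted models towards each other. It needs no derivative of the risk, no first-order optimality condition and no Wasserstein duality. We also treat the boundary case $L=(1+\beta/\gamma)^{-1}$, which the original statement includes and the original proof leaves out. It is false under the conventions of that proof, and true under two stronger readings of the Lipschitz hypotheses.
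\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many learning algorithms choose their own training data. Self-training labels new points with the current model, active learning uses the model to pick its queries, and a bandit observes only the arms that it plays. Rodemann, Jansen and Schollmeyer \cite{RJS} study these methods together under the name \emph{reciprocal learning}. Their main result \cite[Theorem~3]{RJS} says that model and sample converge at a linear rate if the new sample reacts mildly enough to the old model and the old sample. Generalization bounds for the limiting model have since been proved \cite{RB}.

How much machinery does this convergence result need? Its core is a bound on the distance between two fitted models in terms of the distance between their samples. The proof in \cite[Appendix~A.5]{RJS} obtains this bound from the gradient of the risk, following an argument from performative prediction \cite{PZMH}. It uses three tools. Dominated convergence identifies the gradient of the risk with the expected gradient of the loss. First-order optimality conditions control that gradient at the fitted models. Kantorovich--Rubinstein duality then compares expected gradients across samples. The shortest version of the argument that we know \cite[Section~4.1]{HM} follows the same route, see section~\ref{sec:related}.

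Our strategy is to compare values of the risk instead. We move the two fitted models a little towards each other. Neither risk can decrease, by the definition of a minimizer. Yet an inequality for a single pair of data points shows that the sum of the two risks would decrease if the models were too far apart. This replaces all three tools, and it treats constrained and unconstrained fits alike. We borrow the move from the stability analysis of Bousquet and Elisseeff \cite{BE}.

The complete proof is in appendices~\ref{app:lemma} and~\ref{app:main}. The remaining two proofs concern only the boundary value of the Lipschitz constant.

\section{Reciprocal learning}\label{sec:learning}

We write $z=(y,x)$ for a data point in a Borel subset $\cZ=\mathcal Y\times\mathcal X$ of Euclidean space, and $\|\cdot\|$ for the Euclidean norm. Parameters lie in a convex set $\Theta\subseteq\RR^m$. Samples are described by a set $\cP$ of probability distributions on $\cZ$ with finite first moments. They need not have finite support. We equip $\cP$ with the Wasserstein-1-distance
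\[
W_1(\PP,\PP')=\inf_{\pi}\int\|z-z'\|\,d\pi(z,z'),
\]
where $\pi$ ranges over all couplings, that is, distributions on $\cZ\times\cZ$ with marginals $\PP$ and $\PP'$.

Given a loss $\ell:\cZ\times\Theta\to\RR$, a \emph{fit} of $\PP$ is a minimizer over $\Theta$ of the risk $\theta\mapsto\int\ell(z,\theta)\,d\PP(z)$. As in \cite[Definition~7]{RJS}, the algorithm presupposes that risks are finite and that fits exist. Their uniqueness will follow from lemma~\ref{lem:fit}.

\begin{definition}[Non-Greedy Reciprocal Learning]\label{def:learning}
Let $f_n:\Theta\times\cP\to\cP$ be a function, called the sample adaption. The map $R_n:\Theta\times\cP\to\Theta\times\cP$ sends $(\theta,\PP)$ to $(\theta^+,\PP^+)$, where $\PP^+=f_n(\theta,\PP)$ and $\theta^+$ is the fit of $\PP^+$. Its iterates from an arbitrary starting point $R_{n,0}$ are $R_{n,t+1}=R_n(R_{n,t})$.
\end{definition}

The subscript $n$ stands for ``non-greedy''. We measure distances in the sum metric, which is the one used in \cite[Appendix~A.5]{RJS}.

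\begin{definition}[Lipschitz Sample Adaption]\label{def:lip}
For $\omega=(\theta,\PP)$ and $\omega'=(\theta',\PP')$, put
\[
d(\omega,\omega')=\|\theta-\theta'\|+W_1(\PP,\PP').
\]
We call $f_n$ $L$-Lipschitz if $W_1(f_n(\omega),f_n(\omega'))\le L\,d(\omega,\omega')$ for all $\omega,\omega'$.
\end{definition}

The following small example will supply our counterexamples.

\begin{example}[Learning a Label Frequency]\label{ex:freq}
Let $\mathcal X$ be a single point, $\mathcal Y=\{0,1\}$ and $\Theta=\RR$. Let $\cP=\{\BB_r:0\le r\le1\}$, where $\BB_r$ gives probability $r$ to the label $1$. Then $W_1(\BB_r,\BB_{r'})=|r-r'|$. For $\gamma,\kappa>0$ and the loss $\ell(z,\theta)=\frac\gamma2(\theta-\kappa y)^2$, the fit of $\BB_r$ is $\kappa r$.
\end{example}

\section{Convergence of reciprocal learning: One inequality suffices}\label{sec:convergence}

We make two assumptions throughout, with constants $\beta,\gamma>0$. They are contained in \cite[Assumptions~2 and~3]{RJS}. The symbol $\nabla\ell$ denotes the gradient of the loss in $\theta$.

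\begin{assumption}[Smoothness in the Data]\label{ass:smooth}
For all $z,z'\in\cZ$ and $\theta\in\Theta$,
\[
\|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)\|\le\beta\|z-z'\|.
\]
\end{assumption}

\begin{assumption}[Strong Convexity]\label{ass:convex}
For all $z\in\cZ$ and $\theta,\theta'\in\Theta$,
\[
\ell(z,\theta)\ge\ell(z,\theta')+\langle\nabla\ell(z,\theta'),\theta-\theta'\rangle+\frac\gamma2\|\theta-\theta'\|^2 .
\]
\end{assumption}

All the work lies in the next lemma. Its statement is known, see \cite[Lemma~2]{BHK}, and example~\ref{ex:freq} with $\kappa=\beta/\gamma$ shows that its constant is sharp.

\begin{lemma}[Fits are Lipschitz in the Sample]\label{lem:fit}
If $a$ is a fit of $\PP$ and $b$ is a fit of $\PP'$, then
\[
\|a-b\|\le\frac\beta\gamma\,W_1(\PP,\PP').
\]
\end{lemma}

To see the idea, evaluate $a$ on a point $z$ and $b$ on a point $z'$, and move $a$ and $b$ towards each other at unit speed. Strong convexity lowers the sum of the two losses at an initial rate of at least $\gamma\|a-b\|$. The difference between $z$ and $z'$ offsets this by at most $\beta\|z-z'\|$. On average the sum cannot decrease, which gives the bound. Complete proofs of all results are in appendix~\ref{app:proofs}.

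By the lemma, one step of reciprocal learning multiplies distances by at most $L(1+\beta/\gamma)$. This gives the main result.

\begin{theorem}[Linear Convergence]\label{th:main}
Let $f_n$ be $L$-Lipschitz with $q:=L(1+\beta/\gamma)<1$. Then, from every starting point,
\begin{equation}\label{eq:cauchy}
d(R_{n,j},R_{n,k})\le\frac{q^t}{1-q}\,d(R_{n,0},R_{n,1})\qquad\text{for all }j,k\ge t.
\end{equation}
If $\Theta\times\cP$ is complete, then $R_n$ has a unique fixed point $R_{n,c}=(\theta_c,\PP_c)$, and
\begin{equation}\label{eq:rate}
d(R_{n,t},R_{n,c})\le q^t\,d(R_{n,0},R_{n,c})\qquad\text{for all }t\ge0.
\end{equation}
\end{theorem}

Inequality~\eqref{eq:cauchy} gives convergence in the sense of \cite[Definition~8]{RJS}, which is a Cauchy condition. Completeness places the limit in $\Theta\times\cP$, and the proof in \cite{RJS} assumes it too.

\section{What happens at the threshold?}\label{sec:threshold}

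Theorem~3 of \cite{RJS} is stated for $L\le(1+\beta/\gamma)^{-1}$, while its proof assumes strict inequality. The proof uses the sum metric and calls the loss $\beta$-jointly smooth. In \cite{PZMH,BHK}, this term means that $\nabla\ell$ is $\beta$-Lipschitz in $\theta$ and in $z$ separately. Under these conventions the case of equality is false, so theorem~\ref{th:main} covers every $L$ for which the statement holds.

\begin{theorem}[The Boundary Case Can Fail]\label{th:fail}
Let $\beta\ge\gamma>0$. There is an instance with binary labels and complete $\Theta\times\cP$ in which the loss is $\gamma$-strongly convex, $\nabla\ell$ is $\beta$-Lipschitz in $\theta$ and in $z$ separately, $f_n$ is $(1+\beta/\gamma)^{-1}$-Lipschitz, and the iterates alternate between two distinct states.
\end{theorem}

The hypotheses of \cite{RJS} also admit two stronger readings. The Lipschitz condition on $f_n$ might refer to the metric
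\[
d_p(\omega,\omega')=\bigl\|\bigl(\|\theta-\theta'\|,\,W_1(\PP,\PP')\bigr)\bigr\|_p
\]
for some $p>1$; a general $p$ appears in \cite[Appendix~A.8]{RJS}. Or $\beta$ might be a Lipschitz constant in the whole vector $(z,\theta)$, with the assumptions on the loss holding for all $\theta\in\RR^m$. Under either reading, lemma~\ref{lem:fit} gives the statement with equality included.

\begin{theorem}[Stronger Readings Include the Boundary Case]\label{th:boundary}
Let $L\le(1+\beta/\gamma)^{-1}$. The conclusions of theorem~\ref{th:main} hold, with the indicated $q<1$, in each of the following cases.
\begin{enumerate}
\item[(a)] The sample adaption is $L$-Lipschitz with respect to $d_p$ for some $1<p\le\infty$. Here $q=L\,\|(\beta/\gamma,1)\|_p$, and $d_p$ replaces $d$.
\item[(b)] The sample adaption is $L$-Lipschitz with respect to $d$, the loss is defined and $\gamma$-strongly convex for all $\theta\in\RR^m$, and $\nabla\ell$ is $\beta$-Lipschitz for the Euclidean norm on $\cZ\times\RR^m$. Here $q=L\bigl(1+\frac\beta\gamma-\frac{\gamma}{2\beta}\bigr)$.
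\end{enumerate}
\end{theorem}

\section{Discussion of assumptions}\label{sec:assumptions}

\subsection{Assumptions on the loss}
Theorem~\ref{th:main} needs neither differentiability in the features \cite[Assumption~1]{RJS} nor Lipschitz-continuity of $\nabla\ell$ in $\theta$. In fact, its proof uses $\nabla\ell$ only as a vector field that satisfies assumptions~\ref{ass:smooth} and~\ref{ass:convex}. It therefore applies unchanged if a non-smooth convex penalty such as $\|\theta\|_1$ is added to the loss: one adds a subgradient of the penalty to $\nabla\ell$.

\subsection{Convexity of the parameter space}
Convexity of $\Theta$ is implicit in \cite{RJS}, where it enters through the first-order optimality conditions. It cannot be dropped. In example~\ref{ex:freq}, take $\kappa=1$, restrict $\Theta$ to $\{0,1\}$, and let $f_n(\theta,\PP)=\BB_{1/2+L(1/2-\theta)}$ with $0<L\le1$. This sample adaption is $L$-Lipschitz, and the fit of $f_n(\theta,\PP)$ is $1-\theta$. So the iterates oscillate however small $L$ is.

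\section{Related work}\label{sec:related}

\subsection{Performative Prediction}
The closest earlier result is due to Brown, Hod and Kalemaj \cite[Theorem~4]{BHK} and predates \cite{RJS}. They study a population that reacts both to a model and to its own previous state. Their update map is mathematically the same as $R_n$, and they obtain the same contraction factor in the same metric. Our passage from lemma~\ref{lem:fit} to theorem~\ref{th:main} is the usual contraction argument, as in their work and in \cite{RJS}. Their Example~4 shows divergence above the threshold for $\beta=\gamma$, and its recursion also diverges at the threshold. Theorem~\ref{th:fail} is a variant with binary labels and a bounded orbit.

The underlying estimate on fits goes back to Perdomo, Zrnic, Mendler-D\"unner and Hardt \cite[Theorem~3.5]{PZMH}, whose data depend on the model alone. For that setting, Hardt and Mendler-D\"unner \cite[Section~4.1]{HM} give the shortest proof we know. It bounds an expected gradient from below by optimality and strong convexity, and from above by Kantorovich--Rubinstein duality. It also takes the expected gradient to vanish at a fit, which has to be replaced by a variational inequality on the boundary of $\Theta$. Drusvyatskiy and Xiao \cite{DX} allow convex penalties and start from a bound on the difference of two risk gradients, again obtained by dominated convergence and duality. More recently, lemma~\ref{lem:fit} has been reproved in \cite[Appendix~D.1]{RFBM}, and the argument by optimality conditions and duality has been extended to general norms in \cite[Appendix~C]{ACPSY}.

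The arguments by duality need only its easy direction, so passing to couplings is by itself a routine change. The main saving in our proof is that minimality enters only as a comparison of two values of the risk. Nothing has to be established about the gradient of the risk, not even that it exists.

\subsection{Algorithmic Stability}
Bousquet and Elisseeff \cite[Lemma~20]{BE} move two regularized minimizers towards each other by equal amounts and add the resulting inequalities. They use this to bound the effect of deleting one training point. We apply their device to an arbitrary pair of data points and integrate over a coupling, which yields the sharp Wasserstein bound.

\subsection{Monotone Operators}
We evaluate the gradients of the loss at slightly displaced points and let the displacement vanish at the end. This is familiar from the theory of monotone operators as Minty's trick \cite{Minty}.

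\section{Discussion}\label{sec:discussion}

\subsection{Summary}
Linear convergence of non-greedy reciprocal learning follows from one inequality between values of the loss, integrated over a coupling. The same estimate shows that the boundary case holds under two stronger readings of the hypotheses. Under the conventions of the original proof, it fails.

\subsection{Limitations}
We simplify the proof of theorem~\ref{th:main} and do not improve its rate. Like \cite[Theorem~3]{RJS}, we take the Lipschitz constant of the sample adaption as a hypothesis, and we make no claim about its size for particular algorithms. In theorem~\ref{th:boundary}(b), the fits may be constrained to $\Theta$, but the assumptions on the loss are also used outside $\Theta$.

\subsection{Future Work}
The proof works for every coupling. An algorithm often supplies one of its own, by pairing corresponding points in two runs. It would be useful to know for which selection rules this pairing certifies a contraction.

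\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:fit}}\label{app:lemma}

\begin{proof}
Put $v=b-a$ and assume $v\ne0$. For $0<s<\frac12$, the points $a_s=a+sv$ and $b_s=b-sv$ lie in $\Theta$. For all $z,z'\in\cZ$,
\begin{align*}
&\frac{\ell(z,a_s)-\ell(z,a)}{s}+\frac{\ell(z',b_s)-\ell(z',b)}{s}\\
&\qquad\le\langle\nabla\ell(z,a_s)-\nabla\ell(z',b_s),\,v\rangle\\
&\qquad\le\beta\|z-z'\|\,\|v\|+\langle\nabla\ell(z,a_s)-\nabla\ell(z,b_s),\,v\rangle\\
&\qquad\le\beta\|z-z'\|\,\|v\|-\gamma(1-2s)\|v\|^2 .
\end{align*}
The first step is assumption~\ref{ass:convex} at $\theta'=a_s$ and at $\theta'=b_s$, without the quadratic terms. The second is assumption~\ref{ass:smooth}. The third follows by adding assumption~\ref{ass:convex} for $(\theta,\theta')=(a_s,b_s)$ and $(b_s,a_s)$, since $b_s-a_s=(1-2s)v$.

Now integrate over any coupling $\pi$ of $\PP$ and $\PP'$. Both fractions have non-negative integrals, because $a$ and $b$ are fits. Hence
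\[
\gamma(1-2s)\|v\|\le\beta\int\|z-z'\|\,d\pi(z,z').
\]
Let $s\to0$ and take the infimum over $\pi$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
By lemma~\ref{lem:fit} and definition~\ref{def:lip},
\[
d(R_n(\omega),R_n(\omega'))\le\Bigl(\frac\beta\gamma+1\Bigr)W_1(f_n(\omega),f_n(\omega'))\le q\,d(\omega,\omega').
\]
Thus $d(R_{n,t},R_{n,t+1})\le q^t d(R_{n,0},R_{n,1})$, and summing the geometric series gives~\eqref{eq:cauchy}. By Banach's theorem \cite{Banach}, a contraction of a non-empty complete metric space has exactly one fixed point. Taking $\omega'$ to be this point and iterating the display gives~\eqref{eq:rate}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fail}}

\begin{proof}
Take example~\ref{ex:freq} with $\kappa=\beta/\gamma$. The space $\Theta\times\cP$ is a copy of $\RR\times[0,1]$ and is complete. The loss is $\gamma$-strongly convex, and $\nabla\ell(z,\theta)=\gamma\theta-\beta y$ is $\beta$-Lipschitz in each argument. The loss does not depend on $x$, so it also satisfies \cite[Assumption~1]{RJS}. Define
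\[
f_n(\theta,\BB_r)=\BB_{r^+},\qquad r^+=\text{the point of $[0,1]$ nearest to }1-\frac{\theta+r}{1+\kappa}.
\]
This sample adaption is $(1+\kappa)^{-1}$-Lipschitz, and $R_n$ exchanges $(0,\BB_0)$ and $(\kappa,\BB_1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:boundary}}

\begin{proof}
(a) Lemma~\ref{lem:fit} gives
\[
d_p(R_n(\omega),R_n(\omega'))\le\|(\beta/\gamma,1)\|_p\,W_1(f_n(\omega),f_n(\omega'))\le q\,d_p(\omega,\omega').
\]
Since $p>1$, we have $\|(\beta/\gamma,1)\|_p<1+\beta/\gamma$, so $q<1$. Conclude as in appendix~\ref{app:main}.

(b) Fix $z,z',\theta$ and a unit vector $u$, and put $\delta=\|z-z'\|$. For $h>0$, adding two instances of strong convexity gives
\[
\langle\nabla\ell(z,\theta+hu)-\nabla\ell(z,\theta),u\rangle\ge\gamma h.
\]
In particular $\beta\ge\gamma$. If $\delta>0$, choose $h=\gamma\delta/\beta$. Using $\sqrt{1+x}\le1+x/2$ in the last step, we obtain
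\begin{align*}
\langle\nabla\ell(z,\theta)-\nabla\ell(z',\theta),u\rangle
&\le\langle\nabla\ell(z,\theta+hu)-\nabla\ell(z',\theta),u\rangle-\gamma h\\
&\le\beta\sqrt{\delta^2+h^2}-\gamma h
\le\Bigl(\beta-\frac{\gamma^2}{2\beta}\Bigr)\delta .
\end{align*}
As $u$ was arbitrary, assumption~\ref{ass:smooth} holds with $\beta'=\beta-\gamma^2/(2\beta)\in(0,\beta)$ in place of $\beta$. Theorem~\ref{th:main} now applies with $q=L(1+\beta'/\gamma)<1$.
\end{proof}

\end{document}
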